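# Kernel Hierarchies of Feature Learning Do Not Close

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the predictions of a wide feature-learning network cannot be computed by closed equations for kernels, or for tensors with a bounded number of sample indices. Following the graph tokenization of Kim et al. (2022), we use orthonormal identifiers to write a graph into the Gram matrix of a dataset. Kernel computations then inherit the limits of the Weisfeiler–Leman test, while a randomly initialized network escapes them. For a two-layer mean-field network and $N$ samples, we prove that $\Theta(N)$ indices are necessary and sufficient. For the usual smooth activations this holds after one gradient step of any size. For ReLU it holds up to constant relative error, at polynomial or infinite width, when training runs to arbitrarily small error. For the minimum-norm interpolant it holds up to constant additive error. All bounds are unconditional.

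## 1 Introduction

Infinite-width limits are a main tool in the theory of neural networks. In the lazy regime, training reduces to a closed deterministic equation involving one matrix indexed by pairs of samples, the neural tangent kernel [13]. The mean-field limit [16, 8, 24] retains feature learning. Its predictions are also deterministic, and they also depend on the inputs only through inner products. This suggests that feature learning might have closed kernel equations too.

Several lines of work pursue such equations. Huang and Yau (2020) [12] ask for a succinct description of training and derive an infinite hierarchy of tensors over the samples, which can be truncated near the lazy regime. Bordelon and Pehlevan (2022) [5] obtain closed matrix equations for linear networks, but need Monte Carlo sampling for nonlinear ones. Other proposals use perturbation series [19], Gaussian approximations [21], or kernels that adapt to the labels [23, 18]. Individual approximations are known to fail. To our knowledge, it has remained open whether *some* closure, with enough indices and a good enough closing rule, succeeds.

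We formalize this question and answer it negatively, using an idea from graph learning. Kim et al. (2022) [14] showed that orthonormal node identifiers expose the incidence structure of a graph through inner products of tokens, so that a model with no graph-specific components can compute on the graph. We use such tokens as a *training set*. A learning rule then becomes a graph algorithm, and the number of sample indices it uses bounds its level in the Weisfeiler–Leman (WL) hierarchy.

Our central result is that gradient descent exceeds every sublinear level. We construct a training set of size $N$ and two queries on which a trained ReLU network gives predictions that differ by a factor close to two. Every kernel computation with at most $cN$ indices gives the same answer on both. The computation may be tailored to the training set, apply arbitrary nonlinearities, and run for unlimited time. We complement this with a result for one gradient step with smooth activations and a result for minimum-norm interpolation.

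## 2 Tokenized Datasets

This section describes the datasets and the network. Their analysis follows in Section 3.

A *dataset* $D$ consists of training pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $1\le i\le N$ and a query $x_0$. We set $y_0=0$ and $I=\{0,\dots,N\}$.

**Base Graph.** Fix a simple 4-regular graph $H=(\mathcal V,\mathcal E)$ on $n$ vertices with two properties: it stays connected after deleting any vertex, and at least $h|S|$ edges leave every vertex set $S$ with $|S|\le n/2$. Here $h>0$ is an absolute constant. Random 4-regular graphs have both properties with probability tending to one [22, 4], so $H$ exists for all large $n$. Its diameter is $O(\log n)$ by expansion. Choose a root $o$, and let $\mathcal E(v)$ denote the four edges at $v$.

**Identifiers.** Give each edge $e$ an identifier $P_e$, and add a shared identifier $P_0$ when needed. The identifiers form an orthonormal basis of the input space. A *pattern* at $v$ is a vector $s\in\{\pm1\}^{\mathcal E(v)}$. It is *even* if the product of its entries is $1$ and *odd* otherwise. Its token is
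$$P_s=\sum_{e\in\mathcal E(v)}s_eP_e .$$
This is a signed version of the tokenization in [14], applied to the hypergraph whose nodes are the edges of $H$. Tokens at different vertices have nonzero inner product exactly when the vertices are adjacent.

**Blocks.** A *flip* $z\in\{\pm1\}^{\mathcal E}$ acts by the orthogonal map $R_zP_e=z_eP_e$, $R_zP_0=P_0$. We call a dataset *tokenized* if $I$ is partitioned into blocks $(B_v)_{v\in\mathcal V}$ as follows.

- The inputs in $B_v$ lie in the span of $P_0$ and $\{P_e:e\in\mathcal E(v)\}$.
- For $v\ne o$, the multiset of labeled points in $B_v$ is invariant under every flip that is even at $v$.
- The query belongs to $B_o$.

For an odd pattern $s$ at $o$, the *twist* $D^s$ is obtained by flipping the inputs in $B_o$ according to $s$. All labels and all other blocks stay unchanged.

**Main Network.** A two-layer network is a probability measure $\rho$ on neurons $(a,w)$, with output $f(x)=\int a\,\sigma(w\cdot x)\,d\rho$. Initially, $a$ is a uniform sign and $w\sim\mathcal N(0,\delta^2\mathrm{Id})$ is independent of it. At width $m$, the measure is uniform on $m$ independent neurons. At width $m=\infty$, it is their law. Gradient descent on the square loss, in the mean-field scaling, updates both layers by
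$$a_{t+1}=a_t+\eta\sum_{i=1}^N r_{t,i}\,\sigma(w_t\cdot x_i),\qquad w_{t+1}=w_t+\eta a_t\sum_{i=1}^N r_{t,i}\,\sigma'(w_t\cdot x_i)\,x_i, \tag{1}$$
where $r_{t,i}=y_i-f_t(x_i)$. For ReLU we take $\sigma'(0)=0$.

## 3 Theoretical Analysis

We first define closed kernel computations. We then explain what random initialization adds to them, and state the results.

### 3.1 Preliminary: Kernel Programs and Their Order

**Kernel Programs.** We limit the number of sample indices in use at one time and leave all other resources free. The definition adapts the tensor language of Geerts and Reutter (2022) [10] to Gram matrices.

**Definition 1.** *An order-$k$ kernel program $\mathsf T$ assigns a value $\mathsf T^D(\mathbf i)$, in an arbitrary set, to every dataset $D$ and every $\mathbf i\in I^k$. These programs form the smallest class closed under the following rules.*

1. *Local data: $\big(x_{i_p}\cdot x_{i_q},\ y_{i_p},\ \mathbf 1[i_p=i_q],\ \mathbf 1[i_p=0]\big)_{p,q\le k}$ is a program.*
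2. *Entrywise maps: $\varphi\big((\mathsf T_j(\mathbf i))_{j\in J}\big)$ is a program for any function $\varphi$ and any family of programs, possibly infinite.*
3. *Reindexing: $\mathsf T(i_{p(1)},\dots,i_{p(k)})$ is a program for any map $p:[k]\to[k]$.*
4. *Aggregation: the multiset $\{\!\{\mathsf T(i_1,\dots,i_{k-1},j):j\in I\}\!\}$ is a program.*

*An order-$k$ predictor is a real-valued function of the form $D\mapsto\mathsf T^D(0,\dots,0)$.*

A program may be chosen with knowledge of $N$, $d$ and all hyperparameters.

**Examples.** Three indices suffice for matrix products and traces. They also suffice for inverses, square roots and other spectral functions, since these are polynomials in the matrix whose coefficients are determined by traces of its powers. Rule 2 allows limits, so it covers convergent iterations and differential equations. Time and layer indices cost nothing. The class therefore contains the following.

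- Kernel regression with any rotation-invariant kernel, and the two-time kernel equations for linear networks [5], have order 3.
- Deep kernel machines [23], optimized by gradient steps on their Gram matrices from the prior kernels, have order 3.
- Recursive feature machines with a full feature matrix [18] have order 3. Their learned matrix has the form $\sum_{ij}B_{ij}x_ix_j^\top$, and $B$ is updated by matrix algebra and entrywise maps.
- The neural tangent hierarchy [12], truncated at level $k$ and started from its expected initial tensors, has order $k$. The same holds if the top tensor evolves by any other rule expressible in Definition 1.
- Any resummation of series coefficients, each involving at most $k$ samples at a time, has order $k$.

The class can describe nonlinear feature learning exactly. For $\sigma(z)=z^2$ and $m=\infty$, Wick's formula expresses $f_t(x)$ through traces of products of $xx^\top$ and the matrices $\sum_i r_{j,i}x_ix_i^\top$ with $j<t$. This network has order 3 at all times.

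### 3.2 Can Kernels Replace Random Initialization?

Write $h_t(i)=w_t\cdot x_i$ for the preactivations of one neuron. Eq. (1) gives
$$h_{t+1}(i)=h_t(i)+\eta a_t\sum_{j=1}^N (x_i\cdot x_j)\,r_{t,j}\,\sigma'(h_t(j)). \tag{2}$$
This is message passing on the Gram matrix, and it uses only two indices. Its initial values $h_0(i)$, however, are random and act as identifiers of the samples. A closed kernel theory has to average them out.

Consider a training set containing the eight odd tokens at each non-root vertex. If the weights of a ReLU neuron at $v$ form an even pattern $b$, then four of these tokens are active and they sum to $2P_b$. Training thus reinforces even patterns. Suppose that each neuron becomes even at every non-root vertex. Every edge has two endpoints, so the neuron is also even at the root, where no such token was supplied. Odd and even queries at the root then receive different predictions.

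A kernel program cannot make this inference. An odd query can be exchanged for an even one by a flip that preserves every training block except one. The exceptional block can be moved along any path that avoids the root. In an expander, it can always be kept away from the few blocks that the program currently indexes.

### 3.3 Kernel Hierarchies of Feature Learning Do Not Close

Throughout, $n$ is sufficiently large and $c,C>0$ are absolute constants. The proofs are in Appendix A.1. We start with the limitation of kernel programs.

**Lemma 1.** *Let $D$ be tokenized and let $k+1<hn/(4+h)$. Every order-$k$ predictor takes the same value on $D$ and on each twist of $D$.*

All our datasets have $N\le 32n$, so Lemma 1 applies whenever $k\le cN$. An infinitely wide network can detect a twist after a single step.

**Theorem 1.** *Let $\sigma$ be smooth, with each derivative polynomially bounded and with $\sigma^{(j)}(0)\ne0$ for infinitely many $j$. Let $m=\infty$, and let $\eta,\delta>0$ be arbitrary. For odd $n$, there is a tokenized dataset with $N=32n$, inputs of norm at most $1$ and labels in $[-1,1]$, on which $f_1(x_0)$ changes under a twist. Hence no predictor of order at most $cN$ computes $f_1(x_0)$ on all datasets of size $N$.*

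This covers tanh, sigmoid, softplus, GELU and SiLU. If instead $\sigma$ is a polynomial of degree $p$, expanding Eq. (1) shows that $f_1(x_0)$ has order at most $p+2$.

Theorem 1 excludes exact closure, but its gap may be tiny. Our main theorem excludes approximate closure for a network that fits its data.

**Theorem 2.** *Let $\sigma$ be ReLU. There are $N=12n-8$ training inputs with norms in $[1/4,5]$, two unit queries $x',x''$, and a target $f^*$ that is positive at these $N+2$ points, with $y_i=f^*(x_i)$ and $f^*(x')=2f^*(x'')$, such that the following hold.*

1. *Let $0<\varepsilon<1/10$, $\ 0<\delta,\eta\le(\varepsilon/n)^C$, and $(n/\varepsilon)^C\le m\le\infty$. For a deterministic $T\le\eta^{-1}\log(1/\varepsilon)$, with probability at least $1-\varepsilon$,*
$$|f_T(x)-f^*(x)|\le2\varepsilon f^*(x)\quad\text{at all $N+2$ points.}$$
2. *Every predictor of order at most $cN$ gives the same value at $x'$ and $x''$. Its error relative to $f^*$ is therefore at least $1/3$ at one of them.*

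The two queries share one training set, so tailoring the program to that set does not help. The values of $f^*$ at the queries are inverse polynomial in $N$. For interpolants selected by weight decay, we obtain a constant additive gap.

**Theorem 3.** *Let $\sigma$ be ReLU. There are $N=12n-8$ unit training inputs, all with label $1$, and sixteen unit queries with the following property. The minimum of $\frac12\int(a^2+|w|^2)\,d\rho$ over interpolating networks is attained, and every minimizer differs from every predictor of order at most $cN$ by at least $1/4$ at some query.*

Linear order is the largest possible. By rotation invariance of the initialization, the infinite-width prediction is a function of the Gram matrix and the labels, and it ignores the ordering of the training set. With $N+1$ indices, the local data of a single tuple contain all this information. We conclude the following.

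**Corollary 1.** *For the activations in Theorem 1, the least order that computes $f_1(x_0)$ at infinite width on all datasets of size at most $N$ is $\Theta(N)$.*

**Corollary 2.** *No scheme of bounded order in Section 3.1 reproduces the predictions of trained two-layer mean-field ReLU networks, for all datasets and hyperparameters, within relative error $1/4$.*

## 4 Related Work

We discuss kernel descriptions of training, lower bounds for kernel methods, and the tools we take from graph learning.

**Kernel Descriptions of Training.** The closest works are Huang and Yau (2020) [12] and Bordelon and Pehlevan (2022) [5]. The former prove that their truncated hierarchy is accurate at large width in the lazy scaling. The latter show numerically that several approximations break down under strong feature learning, and solve their exact equations by sampling. Their solver draws random fields over the samples, so it falls outside Definition 1 for the same reason as Eq. (2). Our results show that no kernel computation of sublinear order can replace this sampling step.

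**Lower Bounds for Kernel Methods.** Separations between trained networks and fixed features include Yehudai and Shamir (2019) [25], Daniely and Malach (2020) [9], and Barzilai (2026) [3]. They do not cover kernels that adapt to the labels. Arguments from rotation invariance, as in Ng (2004) [17], cover adaptive methods but apply equally to the network. Our bounds cover adaptive kernels and their higher-order extensions, and separate them from a network that has the same invariance. Unlike those statistical results, they concern predictions on specific datasets.

**Identifiers and the WL Test.** The tokenization comes from Kim et al. (2022) [14]. The parity blocks and the movable defect in Lemma 1 come from Cai, Fürer and Immerman (1992) [7]. Hordan, Dym and Seppelt (2026) [11] prove a related WL lower bound for graphs with simple spectrum. Random identifiers are known to strengthen graph networks with suitably chosen weights [1, 20]. Here the update is fixed by Eq. (1), and the new step is to make ordinary gradient descent solve the parity system. That analysis builds on the idea of early alignment from small initialization [15, 6]. Theorem 3 uses the standard relation between weight decay and the variation norm [2].

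## 5 Conclusion

We proved that closing the training equations of a two-layer feature-learning network takes a number of sample indices linear in the size of the dataset. With random initial values, Eq. (2) needs only two. The obstruction appears after one step, after fitting the data, and at the minimum-norm solution.

The results are worst-case and use highly symmetric data. They leave room for closures that are accurate on particular distributions, such as high-dimensional Gaussian data. They do not constrain methods that draw random values for individual samples or use a preferred input basis. Theorem 2 also requires polynomially small initialization.

Two questions remain. One is whether gradient descent attains the constant additive gap of Theorem 3 in polynomial time. The other is how the order grows with training time for polynomial activations of degree at least three.

## A Appendix

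### A.1 Proofs

#### A.1.1 Extended Preliminary (Cont. from Section 2)

**Large Components.** If $U\subseteq\mathcal V$ and $|U|<hn/(4+h)$, then $H-U$ has a component with more than $n/2$ vertices. Otherwise, expansion applied to every component would give $4|U|\ge h(n-|U|)$. Call this component $\Gamma(U)$. Two sets with more than $n/2$ vertices intersect, so $U\subseteq U'$ implies $\Gamma(U')\subseteq\Gamma(U)$ whenever both are defined.

**Codewords.** A *codeword* is a vector $b\in\{\pm1\}^{\mathcal E}$ that is even at every $v\ne o$. For any sign vector, the product of the parities over all vertices is $1$. Codewords are therefore even at $o$ as well.

The codewords form a group under the entrywise product $\circ$, and this group contains the flip along any cycle. Any two edges at $v$ lie on a common cycle, because $H-v$ is connected. Hence the restriction of a uniform codeword to $\mathcal E(v)$ is uniform on the eight even patterns.

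**Patterns.** The odd patterns are the four with exactly one minus sign, which sum to $(2,2,2,2)$, and their negatives. The only even pattern with positive coordinate sum is $(1,1,1,1)$. For ReLU this gives
$$\sum_{s\text{ odd}}\sigma\Big(\sum_e s_e\Big)=8,\qquad \sum_{s\text{ even}}\sigma\Big(\sum_e s_e\Big)=4. \tag{3}$$

#### A.1.2 Proof of Lemma 1 (Section 3.3)

Fix an odd pattern $s$ at $o$. A flip $z$ has *defect* $v\ne o$ if it equals $s$ on $\mathcal E(o)$ and is odd exactly at $o$ and $v$. Such a flip exists for every $v\ne o$. To obtain one, extend $s$ arbitrarily, and for each odd vertex outside $\{o,v\}$, flip along a path from that vertex to $v$ in $H-o$. The result is even outside $\{o,v\}$ and odd at $o$, so it is odd at $v$.

For each $u\ne o$ and each even pattern at $u$, fix a label-preserving permutation of $B_u$ that realizes the action of this pattern. On $B_o$, use the identity. For $z$ with defect $v$, these choices define a permutation $\pi_z$ of $I\setminus B_v$. Input $\pi_z(j)$ of $D^s$ equals $R_z$ applied to input $j$ of $D$.

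For a tuple $\mathbf i$, let $U(\mathbf i)$ consist of $o$ and the vertices whose blocks contain an entry of $\mathbf i$. We prove by induction over Definition 1 that
$$\mathsf T^D(\mathbf i)=\mathsf T^{D^s}(\pi_z\mathbf i)\quad\text{whenever $z$ has its defect in }\Gamma(U(\mathbf i)). \tag{4}$$

The local data satisfy Eq. (4), because $R_z$ is orthogonal and $\pi_z$ preserves labels, equalities and the index $0$. Entrywise maps preserve Eq. (4). Reindexing can only shrink $U(\mathbf i)$, and hence can only enlarge $\Gamma(U(\mathbf i))$.

For aggregation, write $\mathbf i'=(i_1,\dots,i_{k-1})$ and $U'=U(\mathbf i')$. The defect $v$ of $z$ lies in $\Gamma(U')$. For each $u\in\mathcal V$, choose $v_u\in\Gamma(U'\cup\{u\})$ and flip $z$ along a path from $v$ to $v_u$ inside $\Gamma(U')$. The resulting flip $z_u$ has defect $v_u$ and agrees with $z$ on all edges meeting $U'$. The induction hypothesis gives
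$$\mathsf T^D(\mathbf i',j)=\mathsf T^{D^s}(\pi_z\mathbf i',\pi_{z_u}j)\qquad\text{for all }j\in B_u.$$
Since $\pi_{z_u}$ permutes $B_u$, the two aggregated multisets agree block by block. This proves Eq. (4), and $\mathbf i=(0,\dots,0)$ gives the lemma. ∎

#### A.1.3 Proof of Theorem 1 (Section 3.3)

We find a derivative of the prediction, with respect to the labels, that involves every vertex exactly once and does not vanish.

Choose $j\ge n$ with $\sigma^{(j)}(0)\ne0$, and put $\chi=(-1)^j$. Let $\alpha,\beta,\gamma\in(0,1/3)$ and $\mathbf c\in[-1,1]^{\mathcal V}$. For every vertex $v$, including $o$, and every pattern $s$ at $v$, place in $B_v$ the two training pairs
$$\Big(\alpha P_s+\beta P_0,\ c_v\prod_e s_e\Big),\qquad\Big(\alpha P_s-\beta P_0,\ \chi c_v\prod_e s_e\Big).$$
The query is $\gamma P_0$. This dataset is tokenized, and up to reordering, a twist replaces $c_o$ by $-c_o$.

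Let $F(\mathbf c)=f_1(x_0)$. It suffices to choose $\alpha,\beta,\gamma$ such that $\big(\prod_v\partial_{c_v}\big)F(0)\ne0$, since $F$ is then not an even function of $c_o$ near zero. All derivatives and limits below pass through expectations by dominated convergence, using the polynomial bounds on the derivatives of $\sigma$.

Write $g=w_0\cdot P_0$ and $w_e=w_0\cdot P_e$, which are independent centered Gaussians. Define
$$Q_v=\sum_{s\text{ at }v}\Big(\prod_e s_e\Big)\big[\sigma(\alpha w_0\cdot P_s+\beta g)+\chi\,\sigma(\alpha w_0\cdot P_s-\beta g)\big],\qquad S(g)=\sigma(\gamma g).$$
At infinite width $f_0=0$, so Eq. (1) gives
$$F(\mathbf c)=\mathbb E\Big[\Big(a_0+\eta\sum_v c_vQ_v\Big)\,S\Big(g+\eta a_0\sum_v c_v\,\partial_gQ_v\Big)\Big].$$
Since $n$ is odd, $a_0^{n\pm1}=1$. The mixed derivative at zero is therefore
$$\eta^n\,\mathbb E\Big[S^{(n)}(g)\prod_v\partial_gQ_v+S^{(n-1)}(g)\sum_vQ_v\prod_{u\ne v}\partial_gQ_u\Big]. \tag{5}$$

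The sum defining $Q_v$ is a fourfold central difference. Put $\psi(z)=\sigma^{(4)}(z)+\chi\sigma^{(4)}(-z)$ and $q(g)=\psi(\beta g)$. As $\alpha\to0$,
$$\frac{Q_v}{16\alpha^4}\to q(g)\prod_{e\in\mathcal E(v)}w_e,\qquad \frac{\partial_gQ_v}{16\alpha^4}\to q'(g)\prod_{e\in\mathcal E(v)}w_e.$$
Each edge occurs at two vertices, and $\mathbb E\prod_e w_e^2>0$. Thus Eq. (5) is nonzero for small $\alpha$ provided that
$$M(\gamma)=\mathbb E\big[S^{(n)}\,(q')^n+n\,S^{(n-1)}\,q\,(q')^{n-1}\big]\ne0 .$$
A suitable $\gamma$ exists if $M^{(j)}(0)\ne0$. We have
$$\frac{M^{(j)}(0)}{j!\,\sigma^{(j)}(0)}=\frac{\mathbb E[g^{j-n}(q')^n]}{(j-n)!}+\frac{n\,\mathbb E[g^{j-n+1}q\,(q')^{n-1}]}{(j-n+1)!}. \tag{6}$$

The function $\psi$ has the parity of $j$, and $\psi^{(j-4)}(0)=2\sigma^{(j)}(0)\ne0$. Hence $\psi(z)=\psi(0)+\psi_pz^p+O(z^{p+1})$ for some $p\ge1$ with $p\equiv j\pmod 2$ and $\psi_p\ne0$. As $\beta\to0$, we have $q'(g)/\beta^p\to p\psi_pg^{p-1}$. There are two cases.

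- If $\psi(0)\ne0$, then $j$ is even. After division by $\beta^{p(n-1)}$, the first term of Eq. (6) tends to zero. The second tends to a nonzero multiple of $\mathbb E\,g^{j+(p-2)(n-1)}$, which is an even moment.
- If $\psi(0)=0$, divide by $\psi_p^n\beta^{pn}$. The two terms tend to positive multiples of $\mathbb E\,g^{j+n(p-2)}$ and $\mathbb E\,g^{j+n(p-2)+2}$. Both are even moments.

In either case Eq. (6) is nonzero for small $\beta$. Choosing $\beta$, $\gamma$, $\alpha$ and $\mathbf c$ in this order gives the dataset. Lemma 1 gives the bound on the order. ∎

#### A.1.4 Proof of Theorem 2 (Section 3.3)

We scale the tokens so that each neuron solves the parity constraints along a spanning tree. We analyze one neuron first, and then control the interaction between neurons.

**Construction.** Work in $\mathbb R^{2n}$, without $P_0$. Take a breadth-first spanning tree rooted at $o$, and call the remaining edges *free*. For $v\ne o$, let $e_v$ be the edge to its parent, and let $\mathrm{in}(v)=\mathcal E(v)\setminus\{e_v\}$. Define levels by $\ell(e)=0$ for free edges and
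$$\ell(e_v)=1+\max_{e\in\mathrm{in}(v)}\ell(e).$$
The largest level $L$ is at most the depth of the tree, so $L=O(\log n)$. By induction on the level, every choice of signs on the free edges extends to a unique codeword.

Let $A_e$ be proportional to $40^{-\ell(e)}$, with $\sum_eA_e^2=1$. Then $A_{\min}=\min_eA_e\ge n^{-O(1)}$. Put
$$\lambda=8.1,\qquad\kappa_e=40\sum_{v:\,e\in\mathrm{in}(v)}\Big(\frac{A_{e_v}}{A_e}\Big)^2\le0.05,\qquad\mu_e=\lambda-\kappa_e-8\cdot\mathbf 1[e\text{ is a tree edge}].$$
There are two kinds of training inputs.

- Each edge $e$ has two *edge tokens* $\pm\sqrt{2\mu_e}\,P_e$, placed in the block of a non-root endpoint.
- Each $v\ne o$ has eight *vertex tokens*, one for each odd pattern $s$ at $v$:
$$x_{v,s}=s_{e_v}P_{e_v}+5\sum_{e\in\mathrm{in}(v)}\frac{A_{e_v}}{A_e}s_eP_e .$$

The queries $x'$ and $x''$ are the unit vectors along $\sum_{e\in\mathcal E(o)}s_eP_e/A_e$ for an odd and an even pattern $s$, respectively. They have the same normalizing factor.

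Let $w_b=\sum_eb_eA_eP_e$, and let $f^*(x)$ be the mean of $\sigma(w_b\cdot x)$ over a uniform codeword $b$. An edge token has label $\sqrt{2\mu_e}A_e/2$. For a vertex token, $s\circ b$ is a uniform odd pattern. The value $w_b\cdot x_{v,s}$ is positive exactly when this pattern has one minus sign, and the four positive values are $A_{e_v}$ times $14,6,6,6$. The label is therefore $4A_{e_v}$.

Eq. (3) gives $f^*(x')=2f^*(x'')>0$. The dataset with query $x'$ is tokenized with $B_o=\{0\}$, and the dataset with query $x''$ is a twist of it. Part 2 now follows from Lemma 1.

**Scaled Coordinates.** Write $u_e=(w\cdot P_e)/A_e$ and $\|w\|=\max_e|u_e|$, keeping $|w|$ for the Euclidean norm. Then $|w|\le\|w\|\le|w|/A_{\min}$. The values of $f^*$ computed above give
$$|w\cdot x|\le8\|w\|f^*(x)\quad\text{at all $N+2$ points.} \tag{7}$$

Let $G(w;r)=\sum_{i=1}^Nr_i\mathbf 1[w\cdot x_i>0]\,x_i$, and call $x_i$ *active* if $w\cdot x_i>0$. The scaled $e$-coordinate of $G(w;y)$ is the sum of the following contributions.

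- The edge tokens contribute $\mu_e\operatorname{sign}(u_e)$.
- If $e=e_v$, vertex $v$ contributes $4\sum_{s\text{ active}}s_e$.
- Each $v$ with $e\in\mathrm{in}(v)$ contributes $20(A_{e_v}/A_e)^2\sum_{s\text{ active}}s_e$.

Vertex tokens come in opposite pairs, so at most four are active at each vertex. The absolute values of the individual terms in these three items therefore sum to at most $\mu_e$, $16$ and $2\kappa_e$, respectively. If the active tokens at a vertex are those of $w_b$, then $\sum_{s\text{ active}}s_e=2b_e$. We obtain
$$\|G(w;r)\|\le2\lambda\max_i|r_i/y_i|,\qquad G(w;y)=\lambda w_b\ \text{ if $w$ and $w_b$ have the same active tokens.} \tag{8}$$

**Lemma 2.** *Let $\tau_*>0$. Suppose that $w_{j+1}=w_j+\gamma_jG(w_j;r_j)$ for $j<t$, where $0<\gamma_j\le\tau_*$ and $\max_i|r_{j,i}/y_i-1|\le\xi_j\le0.01$. Suppose also that $\|w_0\|\le\tau_*$ and that no free coordinate of $w_0$ vanishes. Let $b$ be the codeword with the signs of $w_0$ on the free edges, and put $\tau_j=\gamma_0+\dots+\gamma_{j-1}$. Then*
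$$\|w_t-\lambda\tau_tw_b\|\le100^{L+2}\tau_*+2\lambda\sum_{j<t}\gamma_j\xi_j .$$

*Proof.* Call the scaled coordinates of $G(w_j;r_j)$ the velocities. By Eq. (8), they differ from those of $G(w_j;y)$ by at most $0.162$, and their absolute values are below $17$. In particular, $\|w_j\|\le18\tau_j$ once $\tau_j\ge\tau_*$. We show by induction on the level that, for $j\le t$,
$$7\tau_j\le b_eu_{j,e}\le9\tau_j\quad\text{whenever }\tau_j\ge100^{\ell(e)+1}\tau_*. \tag{9}$$

Let $e$ be free. While $b_eu_e>0$, the velocity of $b_eu_e$ is within $2\kappa_e+0.162$ of $\mu_e$, so it lies in $[7.6,8.4]$. Hence $b_eu_e$ stays positive and lies in $[7.6\tau_j,\ \tau_*+8.4\tau_j]$. This gives Eq. (9).

Now let $e_v$ have level $\ell\ge1$. Let $\tau'$ be the first value of $\tau_j$ that is at least $100^\ell\tau_*$. If there is none, there is nothing to prove. Otherwise $\tau'\le2\cdot100^\ell\tau_*$, and from this step on, all three edges of $\mathrm{in}(v)$ satisfy the bounds in Eq. (9). Consider
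$$\frac{w_j\cdot x_{v,s}}{A_{e_v}}=s_{e_v}u_{j,e_v}+5\sum_{e\in\mathrm{in}(v)}s_eu_{j,e}.$$
The second term has the sign of the majority of the three values $s_eb_e$. Its magnitude is at least $5(7+7-9)\tau_j=25\tau_j$, while the first term has magnitude at most $18\tau_j$. Thus the active vertex tokens at $v$ are those of $w_b$, whatever the current sign of $u_{j,e_v}$.

It follows that the velocity of $b_{e_v}u_{e_v}$ is within $\mu_{e_v}+2\kappa_{e_v}+0.162<0.4$ of $8$. Therefore
$$7.6(\tau_j-\tau')-18\tau'\le b_{e_v}u_{j,e_v}\le8.4(\tau_j-\tau')+18\tau'.$$
For $\tau_j\ge100^{\ell+1}\tau_*\ge50\tau'$, this implies Eq. (9).

Once $\tau_j\ge100^{L+1}\tau_*$, all active tokens agree with those of $w_b$, and Eq. (8) gives $\|G(w_j;r_j)-\lambda w_b\|\le2\lambda\xi_j$. The earlier steps have total length at most $(100^{L+1}+1)\tau_*$, and during them this norm is at most $26$. Summing these errors and adding $\|w_0\|$ proves the lemma. ∎

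**Reference Trajectory.** We compare each neuron with $a_0=1$ to $(\bar a_t,\alpha_tw_b)$, where $\bar a_0=1$, $\alpha_0=0$, and
$$\theta_t=1-\tfrac12\bar a_t\alpha_t,\qquad\alpha_{t+1}=\alpha_t+\eta\lambda\theta_t\bar a_t,\qquad\bar a_{t+1}=\bar a_t+\eta\lambda\theta_t\alpha_t.$$
Each step multiplies $\bar a_t^2-\alpha_t^2$ by $1-(\eta\lambda\theta_t)^2$, and
$$\theta_{t+1}=\theta_t\Big(1-\tfrac12\eta\lambda(\bar a_t^2+\alpha_t^2)-\tfrac12\eta^2\lambda^2\theta_t\bar a_t\alpha_t\Big).$$
For $\eta\le0.01$, induction gives $0<\theta_t\le1$, $\ 0\le\alpha_t<2$, $\ 1\le\bar a_t<\sqrt5$, and $\theta_{t+1}/\theta_t\in[1/2,\,1-4\eta]$. Let $T$ be the first step with $\theta_T\le\varepsilon$. Then $\eta T\le\log(1/\varepsilon)$, and $\theta_t\ge\varepsilon/2$ for all $t\le T$.

**Initialization.** Put $\nu=(\varepsilon/n)^{C_0}$ for a large constant $C_0$, and take $C=3C_0$. Then $\delta,\eta\le\nu^3$ and $m\ge\nu^{-3}$. Below, $\Lambda$ denotes a quantity bounded by $(n/\varepsilon)^{O(1)}$, with an exponent independent of $C_0$ and of the time step.

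Almost surely no free coordinate of $w_0$ vanishes. Each neuron thus has a codeword $b$ as in Lemma 2, which is uniform and independent of $a_0$. Call a neuron *exceptional* if $|w_0|>\nu$. With probability at least $1-\varepsilon$, the initial measure $\rho_0$ satisfies
$$\int_{|w_0|>\nu}(1+|w_0|^2)\,d\rho_0\le\nu,\qquad\Big|\int_{a_0=1}\sigma(w_b\cdot x)\,d\rho_0-\tfrac12f^*(x)\Big|\le\nu f^*(x) \tag{10}$$
at all $N+2$ points. Indeed, the first integral has expectation at most $4n\delta^2/\nu^2$, so Markov's inequality bounds its failure probability by $4n\nu^3$. By Eq. (7) and Hoeffding's inequality, the second condition fails with probability at most $2(N+2)e^{-m\nu^2/32}$. For $m=\infty$, both conditions hold deterministically. We assume Eq. (10) from now on.

**Interaction Between Neurons.** Let $\Delta_t$ be the supremum of $\max\{\|w_t-\alpha_tw_b\|,\ |a_t-\bar a_t|\}$ over the nonexceptional neurons with $a_0=1$. Let
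$$\zeta_t=\max_x\Big|\frac{f_t(x)}{f^*(x)}-(1-\theta_t)\Big|,$$
where $x$ ranges over the $N+2$ points.

Fix $t\le T$, and suppose that $\Delta_j+\zeta_j\le\varepsilon/200$ for all $j<t$. For these $j$, we have $|r_{j,i}/y_i-\theta_j|\le\zeta_j\le0.01\theta_j$. All residuals are therefore positive, and $G_j(w)=G(w;r_j)$ satisfies $|G_j(w)|\le\|G_j(w)\|\le33$. Eq. (1) reads
$$a_{j+1}=a_j+\eta\,G_j(w_j)\cdot w_j,\qquad w_{j+1}=w_j+\eta a_jG_j(w_j).$$
We treat three groups of neurons.

*Exceptional neurons.* The quantity $|a|+|w|$ grows by a factor of at most $1+33\eta$ per step, and hence by at most $\varepsilon^{-33}$ in total. By Eqs. (7) and (10), these neurons contribute at most $\Lambda\nu f^*(x)$ to $f_t(x)$ in absolute value.

*Other neurons with $a_0=-1$.* We have $G_j(w)\cdot w=\sum_ir_{j,i}\sigma(w\cdot x_i)\ge0$. As long as $a_j\in[-1,0]$, it follows that $|w_{j+1}|^2\le|w_j|^2+(33\eta)^2$. Thus $|w|^2$ stays below $\nu^2+33^2\eta\log(1/\varepsilon)\le(\Lambda\nu)^2$. The weight $a$ is nondecreasing, and its total increase is at most $33\Lambda\nu\log(1/\varepsilon)<1$, so it does stay in $[-1,0]$. These neurons also contribute at most $\Lambda\nu f^*(x)$ in absolute value.

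*Other neurons with $a_0=1$.* Here $a_j\in[1/2,4]$ for $j<t$. Apply Lemma 2 with step lengths $\gamma_j=\eta a_j\theta_j$, residuals $r_j/\theta_j$, errors $\xi_j=\zeta_j/\theta_j$, and $\tau_*=\nu/A_{\min}$. Since $|\lambda\tau_t-\alpha_t|\le\lambda\eta\sum_{j<t}\Delta_j$, we obtain
$$\|w_t-\alpha_tw_b\|\le\Lambda\nu+70\eta\sum_{j<t}(\Delta_j+\zeta_j). \tag{11}$$

For the second layer, note that $w\mapsto\sum_ir_{j,i}\sigma(w\cdot x_i)$ is continuous and piecewise linear, with gradient $G_j$ almost everywhere. It is therefore $33$-Lipschitz for $\|\cdot\|$. By Eq. (8) and $|w_b|=1$, its value at $\alpha_jw_b$ is within $33\zeta_j$ of $\lambda\theta_j\alpha_j$. Hence $|a_t-\bar a_t|\le33\eta\sum_{j<t}(\Delta_j+\zeta_j)$.

The right side of Eq. (11) thus bounds $\Delta_t$. In particular, $\Delta_t\le1$, because $\varepsilon\log(1/\varepsilon)\le1$. Eq. (7) now gives
$$|a_t\sigma(w_t\cdot x)-\bar a_t\alpha_t\sigma(w_b\cdot x)|\le48\Delta_tf^*(x).$$

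Adding the three groups, and using Eq. (10) with $\bar a_t\alpha_t/2=1-\theta_t$, we find $\zeta_t\le48\Delta_t+\Lambda\nu$. Consequently,
$$\Delta_t+\zeta_t\le\Lambda\nu+3500\,\eta\sum_{j<t}(\Delta_j+\zeta_j).$$
The same inequality holds at all earlier steps, so the discrete Grönwall inequality gives $\Delta_t+\zeta_t\le\Lambda\nu\,\varepsilon^{-3500}$. This is at most $\varepsilon/200$ when $C_0$ is large, which closes the induction on $t$.

Finally, $|f_T(x)/f^*(x)-1|\le\theta_T+\zeta_T\le2\varepsilon$ at all $N+2$ points. This proves part 1. ∎

#### A.1.5 Proof of Theorem 3 (Section 3.3)

Let $d=2n$. The training inputs are $\pm P_e$ for all edges, and $\frac12P_s$ for all odd patterns at non-root vertices. Every label is $1$. The queries are $\frac12P_s$ for the sixteen patterns at $o$. With the blocks of Appendix A.1.4, Lemma 1 shows that a predictor of order at most $cN$ agrees on each odd query and each even query. It therefore gives one value to all sixteen.

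Summing the interpolation constraints at the points $\pm P_e$ gives
$$2d=\int a\sum_e|w\cdot P_e|\,d\rho\le\sqrt d\int|a||w|\,d\rho\le\sqrt d\cdot\frac12\int(a^2+|w|^2)\,d\rho. \tag{12}$$
Every interpolant thus has cost at least $2\sqrt d$.

Write $P_b=\sum_eb_eP_e$ for $b\in\{\pm1\}^{\mathcal E}$. By Eq. (3), the mean of $2\sigma(P_b\cdot x)$ over a uniform codeword interpolates the data. After rescaling its neurons so that $a=|w|$, it has cost $2\sqrt d$. The minimum is therefore attained, and every minimizer gives equality throughout Eq. (12).

Equality forces $a=|w|$ for almost every neuron, and forces all coordinates of $w$ to have the same magnitude. Every minimizer therefore has the form
$$f(x)=\sum_{b\in\{\pm1\}^{\mathcal E}}p_b\,\sigma(P_b\cdot x),\qquad p_b\ge0,\qquad\sum_bp_b=2.$$

At a vertex $v\ne o$, Eq. (3) shows that $\sum_{s\text{ odd}}\sigma(\frac12P_b\cdot P_s)$ equals $4$ if $b$ is even at $v$, and $2$ otherwise. The eight labels sum to $8$. Hence $p_b>0$ only for codewords, and codewords are even at $o$.

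Applying Eq. (3) at $o$, the mean of $f$ is $1$ over the eight odd queries and $1/2$ over the eight even queries. Two of its values thus differ by at least $1/2$, and any constant misses one of them by at least $1/4$. ∎
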